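# An Exact Identity for the Generalization Error of Linear Neural Networks at the Zero Target

Claude

*Autonomous unpublished manuscript*

**Abstract—** We give a short proof of Fukumizu's formula for the generalization error of a linear neural network fitted by maximum likelihood to the zero target under Gaussian noise. Two symmetries give an exact identity for the error, and the inequality of arithmetic and geometric means bounds its remainder. The formula, with its $O(N^{-3/2})$ term, needs two conditions on the input density. We show that both are necessary, so the proof covers every density for which the formula is true.

## I. INTRODUCTION

When a network has more hidden units than its target needs, counting parameters no longer predicts the generalization error. Fukumizu ([1]) made this precise for a linear network with $H$ hidden units and the zero target. His main theorem states that the maximum likelihood estimator (MLE) from $N$ samples has the error

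$$E_{gen}=\frac1N\,E[\lambda_1+\dots+\lambda_H]+O(N^{-3/2}),\tag{1}$$

where the $\lambda_i$ are the largest eigenvalues of a Wishart matrix. He evaluated the coefficient for two output units ([1], [2]) and for large networks, and later treated targets of any rank ([3]).

In [1], eq.(1) is stated without a proof and without conditions on the input density. The direct approach replaces the inverse sample covariance matrix by its limit. This gives an expansion in probability, whereas eq.(1) concerns an expectation, which can be infinite. For ordinary least squares, Mourtada ([4]) controls such expectations by a PAC-Bayesian analysis of the smallest sample eigenvalue, under small-ball and fourth-moment assumptions.

This paper proves eq.(1) with no matrix expansion, eigenvector perturbation or concentration inequality. Rotating the noise separates the rank constraint exactly from the inputs. Permuting the inputs then gives the leading term exactly, and only one nonnegative scalar remains to be bounded. The whole proof is in Section III.A, and Section IV shows that its two assumptions on the inputs are necessary. Sections III.B and III.C recover the evaluations of the coefficient without the joint density of the eigenvalues or the replica method.

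## II. STATISTICAL PRELIMINARIES

### A. The model

A linear neural network with $L$ inputs, $H$ hidden units and $M$ outputs is a map $\mathbf x\mapsto BA\mathbf x$, where $A$ is $H\times L$ and $B$ is $M\times H$. As in [1], let $1\le H\le M\le L$.

The inputs $\mathbf x^{(1)},\dots,\mathbf x^{(N)}$ are independent with density $q$, and form the rows of a matrix $X$. The target is zero throughout. Thus the $N\times M$ output matrix $Y$ is independent of $X$ and has independent $N(0,\sigma^2)$ entries, with $\sigma>0$. The MLE $(\hat A,\hat B)$ minimizes $\|Y-X(BA)^T\|^2$, where $\|\cdot\|$ is the Euclidean or Frobenius norm.

We take $N\ge L$, so that $G=X^TX$ is almost surely invertible.

### B. Generalization error

Let $\mathbf x$ be a further input with density $q$, independent of the data. The generalization error is

$$E_{gen}=E\|\hat B\hat A\mathbf x\|^2\in[0,\infty].$$

Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $Y^TXG^{-1}X^TY$. We write

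$$\Lambda=E[\lambda_1+\dots+\lambda_H],\qquad \tau=\mathbf x^TG^{-1}\mathbf x .$$

In expansions as $N\to\infty$, the quantities $L,M,H,\sigma$ and $q$ are fixed.

### C. Conditions on the inputs

Let $m_n$ be the smallest eigenvalue of $\sum_{\nu=1}^n\mathbf x^{(\nu)}\mathbf x^{(\nu)T}$. The two conditions are the following.

**(C1)** There is a constant $K$ such that $\Pr(\|\mathbf x\|^2>s)\le Ks^{-3/2}$ for all $s>0$.

**(C2)** $E[m_n^{-\varepsilon}]<\infty$ for some $n\ge L$ and some $\varepsilon>0$.

Every bounded density with a finite third moment satisfies both (Section IV). This includes normal densities and the uniform density used in the experiments of [1].

## III. GENERALIZATION ERROR AT THE ZERO TARGET

### A. General results

The form of the MLE is classical ([5], [6], [7]). We include its proof.

**Proposition 1.** *The $L\times M$ matrix $W=G^{-1/2}X^TY$ is independent of $X$ and has independent $N(0,\sigma^2)$ entries. Let $P$ be the orthogonal projection onto the span of the $H$ leading eigenvectors of $W^TW$. Almost surely, $P$ is the unique maximizer of $\|W\Pi\|^2$ among orthogonal projections $\Pi$ of rank $H$, and*

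$$\|WP\|^2=\lambda_1+\dots+\lambda_H,\qquad \hat B\hat A=(WP)^TG^{-1/2}.\tag{2}$$

*Proof.* The matrix $Q=XG^{-1/2}$ has orthonormal columns and $W=Q^TY$. So $W$ has the stated law conditionally on $X$. The eigenvalues of $W^TW$ are the $\lambda_i$. They are almost surely distinct, since their discriminant is a nonzero polynomial in $W$.

In an eigenbasis of $W^TW$ we have $\|W\Pi\|^2=\sum_i\lambda_i\Pi_{ii}$, where $0\le\Pi_{ii}\le1$ and $\sum_i\Pi_{ii}=H$. The maximum is $\lambda_1+\dots+\lambda_H$, attained only at $P$.

The matrix $D=G^{1/2}(BA)^T$ ranges over all $L\times M$ matrices of rank at most $H$. Each of them satisfies $D=D\Pi$ for some $\Pi$ of rank $H$, and then

$$\|Y-QD\|^2=\|Y\|^2-\|W\Pi\|^2+\|W\Pi-D\|^2 .$$

This is least exactly when $\Pi=P$ and $D=WP$. ∎

**Theorem 1.** *Let the target be zero. For every density $q$ and every $N\ge L$,*

$$E_{gen}=\frac{\Lambda}{L}\,E[\tau]=\frac{\Lambda}{N+1}+\frac{\Lambda}{L}\,E\Big[\frac{\tau^2}{1+\tau}\Big],\tag{3}$$

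*where the value $+\infty$ is allowed. If $q$ satisfies (C1) and (C2), then*

$$E_{gen}=\frac{\Lambda}{N}+O(N^{-3/2}).$$

*Proof.* By Proposition 1, $\Lambda$ is finite, positive, and independent of $N$ and $q$.

*Step 1: rotate the noise.* For an orthogonal $L\times L$ matrix $O$, replacing $W$ by $OW$ changes neither $P$ nor the law of $W$. Hence $E\|(WP)^T\mathbf v\|^2$ is the same for all unit vectors $\mathbf v$. Its sum over an orthonormal basis is $E\|WP\|^2=\Lambda$, so it equals $\Lambda/L$. The vector $G^{-1/2}\mathbf x$ is independent of $W$ and has squared length $\tau$. Eq.(2) therefore gives $E_{gen}=(\Lambda/L)E[\tau]$.

*Step 2: permute the inputs.* Put $G_+=G+\mathbf x\mathbf x^T$. Since $G_+G^{-1}\mathbf x=(1+\tau)\mathbf x$,

$$\mathbf x^TG_+^{-1}\mathbf x=\frac{\tau}{1+\tau}.\tag{4}$$

The values of $\mathbf v^TG_+^{-1}\mathbf v$ at the $N+1$ inputs $\mathbf v=\mathbf x^{(1)},\dots,\mathbf x^{(N)},\mathbf x$ are identically distributed, and their sum is $\operatorname{tr}(G_+^{-1}G_+)=L$. So eq.(4) has mean $L/(N+1)$. Writing $\tau=\frac{\tau}{1+\tau}+\frac{\tau^2}{1+\tau}$, we obtain eq.(3).

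*Step 3: bound the remainder.* Take $k=\lfloor N/n\rfloor$ disjoint blocks of $n$ training inputs. They give independent copies $m^{(1)},\dots,m^{(k)}$ of $m_n$. The smallest eigenvalue is superadditive, so

$$m_N\ge m^{(1)}+\dots+m^{(k)}\ge k\,\big(m^{(1)}\cdots m^{(k)}\big)^{1/k}.$$

Once $3/(2k)\le\varepsilon$, independence, Jensen's inequality and (C2) give

$$E[m_N^{-3/2}]\le k^{-3/2}\big(E[m_n^{-3/(2k)}]\big)^k\le k^{-3/2}\big(E[m_n^{-\varepsilon}]\big)^{3/(2\varepsilon)}=O(N^{-3/2}).$$

Now $\tau\le\|\mathbf x\|^2/m_N$, and $\mathbf x$ is independent of $m_N$. Thus (C1) gives $\Pr(\tau>s)\le Ks^{-3/2}E[m_N^{-3/2}]$, and

$$E\Big[\frac{\tau^2}{1+\tau}\Big]\le E[\min(\tau^2,\tau)]=\int_0^1 2s\Pr(\tau>s)\,ds+\int_1^\infty\Pr(\tau>s)\,ds\le 6K\,E[m_N^{-3/2}].$$

Substituting in eq.(3) and using $1/(N+1)=1/N+O(N^{-2})$ completes the proof. ∎

Step 1 is a standard invariance argument, applied here to the truncated matrix $WP$. Step 2 is the leverage-score identity that Mourtada used for ordinary least squares ([4], Theorem 2 and Corollary 1). Step 3 takes the place of his lower-tail analysis. It can be this short because eq.(1) is a statement for fixed $L$, whereas his bounds also track the dimension.

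For a target of full rank $H$, the usual asymptotic theory has $\sigma^2H(L+M-H)$ in place of $\Lambda$ ([1], eq.(8)). A single trial projection compares the two coefficients at every network size.

**Proposition 2.** *$\Lambda\ge\sigma^2H(L+M-H)$, with equality if and only if $H=M$.*

*Proof.* Let $\Pi$ project onto the span of the first $H$ rows of $W$. It fixes these rows and is independent of the other $L-H$ rows. Hence

$$\Lambda\ge E\|W\Pi\|^2=\sigma^2\{HM+(L-H)H\}.$$

If $H=M$, then $\Pi=P=I_M$ and equality holds. Conversely, equality forces $\Pi=P$ almost surely, so the first row of $W$ lies in the range of $P$. Permuting the rows changes neither $P$ nor the law of $W$, so every row lies in that range almost surely. Therefore $M=\operatorname{rank}W\le H$. ∎

Mukherjee, Chen, Wang and Zhu ([8]) obtain the corresponding inequality for the degrees of freedom of reduced rank regression by differentiating the singular value decomposition.

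### B. Two output units

The following evaluation is due to Fukumizu ([1], [2]). We derive it from one more rotation.

**Theorem 2.** *Let the target be zero and $M=2$. Then*

$$\frac{\Lambda}{\sigma^2}=\begin{cases}L+\sqrt\pi\,\dfrac{\Gamma(\frac{L+1}2)}{\Gamma(\frac L2)}&\text{if }H=1,\\[3mm] 2L&\text{if }H=2.\end{cases}\tag{5}$$

*Under (C1) and (C2), $E_{gen}$ equals $\sigma^2/N$ times this value, up to $O(N^{-3/2})$.*

*Proof.* By scaling, take $\sigma=1$. Let $\mathbf a,\mathbf b$ be the columns of $W$. Then $\lambda_1+\lambda_2=\|\mathbf a\|^2+\|\mathbf b\|^2$ has mean $2L$, which settles $H=2$. The quadratic formula gives $\lambda_1-\lambda_2=|\zeta|$, where

$$\zeta=\|\mathbf a\|^2-\|\mathbf b\|^2+2i\,\mathbf a^T\mathbf b=\sum_{j=1}^L(a_j+ib_j)^2 .$$

Multiplication by a complex number of modulus one preserves the law of $\mathbf a+i\mathbf b$. So the law of $\zeta$ is rotation invariant. As in Cauchy's projection formula, averaging $|\sin\theta|$ gives $E|\operatorname{Im}\zeta|=\frac2\pi E|\zeta|$. Given $\mathbf a$, the variable $\mathbf a^T\mathbf b$ has law $N(0,\|\mathbf a\|^2)$. Hence

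$$E|\zeta|=\pi\,E|\mathbf a^T\mathbf b|=\sqrt{2\pi}\;E\|\mathbf a\|=2\sqrt\pi\,\frac{\Gamma(\frac{L+1}2)}{\Gamma(\frac L2)},$$

by the formula for the mean of a $\chi_L$ variable. Finally $E[\lambda_1]=L+\frac12E|\zeta|$. The last assertion follows from Theorem 1. ∎

In [1] this error is displayed without the remainder, which has to be understood. Indeed, Step 2 and Jensen's inequality give $E[\tau]\ge L/(N+1-L)$, as in [4], and this exceeds $L/N$ when $L\ge2$.

### C. Large networks

We now let the network grow in the coefficient $\Lambda$. For $0<\alpha\le1$ and $0\le\beta\le1$, define $t_\beta\in[-1,1]$ by

$$\frac2\pi\int_{t_\beta}^1\frac{\sqrt{1-t^2}}{1+\alpha+2\sqrt\alpha\,t}\,dt=\beta .\tag{6}$$

We use the elementary integral

$$J(c)=\frac2\pi\int_{-1}^1\frac{\sqrt{1-t^2}}{c+2\sqrt\alpha\,t}\,dt=\frac{c-\sqrt{c^2-4\alpha}}{2\alpha}\qquad(c\ge2\sqrt\alpha).$$

Since $J(1+\alpha)=1$, eq.(6) integrates a probability density in $t$. Let $\rho$ be the law of $u=1+\alpha+2\sqrt\alpha\,t$ under this density. It is the Marchenko–Pastur law ([9]).

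**Theorem 3.** *If $L,M\to\infty$ with $M/L\to\alpha\in(0,1]$ and $H/M\to\beta\in[0,1]$, then*

$$\frac{\Lambda}{\sigma^2LM}\longrightarrow\frac1\pi\Big(\cos^{-1}t_\beta-t_\beta\sqrt{1-t_\beta^2}\Big).\tag{7}$$

*Proof.* Take $\sigma=1$. We first show that the empirical law of the $\lambda_j/L$ tends to $\rho$. This is the standard resolvent argument (see [10]), which parallels Step 2.

Fix $z>0$, and put

$$R=(W^TW+LzI_M)^{-1},\qquad g=\frac1M\sum_{j=1}^M\frac1{\lambda_j/L+z}=\frac LM\operatorname{tr}R .$$

Let $R_i$ be defined like $R$ with the row $\mathbf w_i^T$ removed from $W$, and let $\tau_i=\mathbf w_i^TR_i\mathbf w_i$. As in eq.(4),

$$\sum_{i=1}^L\frac{\tau_i}{1+\tau_i}=\operatorname{tr}(RW^TW)=M(1-zg).\tag{8}$$

Given $R_i$, the variable $\tau_i$ has mean $\operatorname{tr}R_i$ and variance $2\operatorname{tr}R_i^2\le2/(Lz^2)$. By the Sherman–Morrison formula,

$$0\le\operatorname{tr}R_i-\operatorname{tr}R=\frac{\mathbf w_i^TR_i^2\mathbf w_i}{1+\tau_i}\le\frac1{Lz}.$$

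Since $g\le1/z$, it follows that $E|\tau_i-\alpha g|\to0$ uniformly in $i$. Eq.(8) then gives $E|F(g)-1|\to0$, where $F(g)=zg+g/(1+\alpha g)$. As $F'\ge z$ on $[0,\infty)$, the variable $g$ converges in mean to the positive root of $F=1$. This root is

$$\frac{\alpha-1-z+\sqrt{(1+\alpha+z)^2-4\alpha}}{2\alpha z}=\frac{J(1+\alpha)-J(1+\alpha+z)}{z}=\int\frac{d\rho(u)}{u+z}.$$

This holds for every $z>0$. By the continuity theorem for Stieltjes transforms, the empirical law converges weakly to $\rho$ in probability.

For $0<s<1$, put $U_M(s)=\lambda_{\lceil sM\rceil}/L$ and $U(s)=1+\alpha+2\sqrt\alpha\,t_s$. These are the upper quantile functions of the two laws. Since $U$ is continuous, $U_M(s)\to U(s)$ in probability. Moreover $E\int_0^1U_M=E\|W\|^2/(LM)=1=\int_0^1U$. Bounded convergence therefore gives

$$E\int_0^1|U_M-U|\,ds=2E\int_0^1(U-U_M)_+\,ds\to0 .$$

Consequently,

$$\frac{\Lambda}{LM}=E\int_0^{H/M}U_M\,ds\longrightarrow\int_0^\beta U\,ds=\frac2\pi\int_{t_\beta}^1\sqrt{1-t^2}\,dt,$$

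which is eq.(7). ∎

By Proposition 2, the limit is at least $\beta(1+\alpha-\alpha\beta)$. This recovers eqs.(19), (20) and (22) of [1], with a factor $1/\pi$ that is missing there. The factor can be checked at $H=M$, where $\Lambda=\sigma^2LM$ and $t_1=-1$.

## IV. NECESSITY OF THE CONDITIONS

This section is not used in the proofs above. It shows that assuming (C1) and (C2) loses no case of eq.(1), and that the conditions are easy to check.

**Proposition 3.** *If eq.(1) holds for the zero target and a density $q$, then $q$ satisfies (C1) and (C2).*

*Proof.* By eq.(3), $E[\tau]<\infty$ for large $N$. Since $\tau\ge\|\mathbf x\|^2/\operatorname{tr}G$ and $\mathbf x$ is independent of $G$, the moment $\kappa=E\|\mathbf x\|^2$ is finite. The matrix $\Sigma=E[\mathbf x\mathbf x^T]$ is positive definite because $\mathbf x$ has a density. Then

$$E[\tau]=E\operatorname{tr}(\Sigma G^{-1})\ge\lambda_{\min}(\Sigma)\,E[m_N^{-1}],$$

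which gives (C2).

By Markov's inequality, $\operatorname{tr}G\le2\kappa N$ with probability at least $1/2$. If also $\|\mathbf x\|^2>2\kappa N$, then $\tau\ge1$. Hence

$$\Pr(\|\mathbf x\|^2>2\kappa N)\le4\,E\Big[\frac{\tau^2}{1+\tau}\Big]=O(N^{-3/2}),$$

by eqs.(1) and (3). Since the tail probability is monotone and at most one, (C1) follows. ∎

Some condition is indeed needed. Take $L=M=H=1$ and $q(x)=1/(2|x|\log^2|x|)$ on $0<|x|<1/e$. For $0<\delta<1/e$ we have $\Pr(|x|\le\delta)=1/\log(1/\delta)$, so

$$E[m_N^{-1}]\ge (N\delta^2)^{-1}\{\log(1/\delta)\}^{-N}.$$

Letting $\delta\to0$ shows that $E_{gen}=\infty$ for every $N$.

**Proposition 4.** *A bounded density with $E\|\mathbf x\|^3<\infty$ satisfies (C1) and (C2).*

*Proof.* Markov's inequality gives (C1). For (C2), take $n=N=L$, and let $d_\nu$ be the distance from $\mathbf x^{(\nu)}$ to the span of the other inputs. The $\nu$th column of $X^{-1}$ has length $1/d_\nu$, so $m_L^{-1}\le\|X^{-1}\|^2=\sum_\nu d_\nu^{-2}$.

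Given the other inputs, the event $d_\nu\le\delta$ confines $\mathbf x^{(\nu)}$ to a slab of width $2\delta$. For every $r>0$, therefore,

$$\Pr(d_\nu\le\delta)\le2\delta(2r)^{L-1}\sup q+Kr^{-3}.$$

With $r=\delta^{-1/(L+2)}$, this is $O(\delta^{3/(L+2)})$. Thus for $\varepsilon=1/(L+2)$ we have $E[m_L^{-\varepsilon}]\le\sum_\nu E[d_\nu^{-2\varepsilon}]<\infty$. ∎

## V. CONCLUDING REMARKS

At the zero target with isotropic Gaussian noise, the generalization error is exactly the product of $\Lambda/L$, which does not involve the inputs, and $E[\tau]$, which does not involve the hidden layer. Fukumizu's formula thereby reduces to a scalar estimate, which holds precisely under (C1) and (C2).

The asymptotic formulas are Fukumizu's, and the leverage identity is taken from Mourtada. Our contribution is the short route through eq.(3) and Step 3, the determination of the admissible densities, and the elementary derivations of Proposition 2 and Theorem 2. The full texts of [2] and [3] were not available to us, and we claim no priority for the individual elementary devices. Targets of positive rank, studied in [3], break the symmetry of Step 1 and are not treated here.
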